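# A short proof of corrected error bounds for Wasserstein distance-based spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distance-based spectral clustering (WSC) groups merchants by the empirical distributions of their transactions. Zhu, Huang and Zhang state that, for fixed well-separated clusters, its error rate is $O(\log n/n)$ whenever each of the $n$ merchants has $\Omega(\log n)$ transactions. We show that this theorem and the eigenvector bound behind it are false as printed. We then give a short proof of corrected statements. The printed error bound holds once the constant in $\Omega(\log n)$ exceeds a multiple of $\lambda_K^{-2}$, where the eigenvalue $\lambda_K$ is bounded away from zero. With $\Omega(n/\log n)$ transactions, both printed bounds hold in full generality. These two sample sizes are optimal up to constant factors. The proof uses Hoeffding's inequality, Weyl's inequality and the eigenvector equation. It also yields an exponential error rate, exact recovery, and the corresponding results for the subsampled algorithm.

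**Keywords:** Spectral clustering; Wasserstein distance; Clustering error rate; Exact recovery

## 1. Introduction

A payment platform observes a different number of transactions from each merchant. One way to compare merchants is through the empirical cumulative distribution functions (ECDFs) of their transaction amounts. Zhu, Huang and Zhang [1] apply spectral clustering to the Wasserstein distances between these ECDFs. Their main result, Theorem 2 of [1], bounds the clustering error rate. It is deduced from an eigenvector bound, Theorem 1 of [1], whose proof combines the matrix Bernstein inequality, concentration of degrees and a Davis–Kahan theorem.

Related procedures have also been analyzed. Wang et al. [2] proved exponential consistency of $K$-medoids for data sequences, and [3] gives a result of that kind for a spectral method. Wang, Qiao and Fan [4] studied spectral clustering of discrete distributions by subspace perturbation. Sabanayagam et al. [5] analyzed the clustering of networks by comparing an estimated distance matrix with an ideal block matrix. In other models, sharp error rates and exact recovery have been obtained by leave-one-out or entrywise perturbation analysis [6, 7]. We know of no other proof, and no earlier correction, of the theorems of [1].

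**These theorems cannot be proved as printed, because they are false.** Two Bernoulli distributions, with $2\lceil\log n\rceil$ transactions per merchant, satisfy every assumption of [1] and force an error rate of order at least $1/(\sqrt n\log n)$. This study proves the printed conclusions after correcting the assumption on the number of transactions. It also determines the rate that holds under the original assumption.

The proof rests on one identity. Let $L^0$ be the Laplacian matrix computed from the true distributions. The eigenvector equation $L\widehat V=\widehat V\widehat\Lambda$ can be written as
$$
\widehat V=L^0\widehat V\widehat\Lambda^{-1}+(L-L^0)\widehat V\widehat\Lambda^{-1}.
$$
The first term has the same row for all merchants in a cluster. Row $i$ of the second term is small unless merchant $i$ has an atypical ECDF. Hence only such merchants can be misclustered, and a scalar inequality counts them. No matrix concentration, degree concentration, subspace perturbation theorem or leave-one-out construction is needed, and no lemma of [1] is used.

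The ingredients have precedents. Transferring regularity from a kernel to its eigenvectors through the eigenvector equation is the Nyström idea, used for spectral clustering by von Luxburg et al. [8]. That orthonormality keeps the embedded clusters apart is used by Peng et al. [9]. Comparing the $K$-means optimum with a matrix having $K$ distinct rows follows [10, 11], and refinements for individual assignments appear in [6, 7].

Section 2 recalls the algorithms, Section 3 states the results, and Section 4 concludes. The complete proof of the upper bounds for WSC is in Appendices A.1–A.2 and B.1–B.4.

## 2. Spectral clustering with the Wasserstein distance

### 2.1. The distance between merchants

Merchant $i$, $1\le i\le n$, has $v_i$ transactions drawn from a distribution function $F_i$ on $[0,1]$. All transactions are independent, and $\hat F_i$ is the ECDF of merchant $i$. The Wasserstein distance is
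$$
W(F,G)=\int_0^1|F(x)-G(x)|\,dx\in[0,1].
$$

### 2.2. The WSC algorithm

For a symmetric matrix $A$ with positive entries, write $N(A)=D^{-1/2}AD^{-1/2}$, where $D$ is the diagonal matrix of the row sums of $A$. We write $A_i$ for row $i$ of a matrix $A$, and $\|\cdot\|$ for the Euclidean or operator norm.

**Step 1.** Compute the similarities $S_{ij}=\exp\{-W(\hat F_i,\hat F_j)\}$.

**Step 2.** Form $L=N(S)$. Let $\widehat V\in\mathbb R^{n\times K}$ hold orthonormal eigenvectors for its $K$ largest eigenvalues.

**Step 3.** Choose $K$ centers minimizing the $K$-means objective for the rows of $\widehat V$. Assign each row to its nearest center, breaking ties by the index of the center.

Let $c_i$ be the center assigned to merchant $i$, and let $C$ have rows $c_i$. As in the analysis of [1], the minimum is global, so
$$
\|C-\widehat V\|_F\le\|Y-\widehat V\|_F\quad\text{for every $Y$ with at most $K$ distinct rows.}\tag{1}
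$$
Other conventions for the diagonal entries are discussed in Appendix A.3.

### 2.3. The subsampled algorithm

SubWSC selects a set $J$ of $n_s\ge K$ merchants, independently of the transactions. It replaces $\widehat V$ by the $K$ leading left singular vectors of the submatrix $L_{\cdot J}$ formed by the columns in $J$.

## 3. Theoretical analysis

### 3.1. Notation and assumptions

The assumptions of [1] are the following.

**Assumption 1 (Latent distribution).** There are distributions $F_1^*,\dots,F_K^*$ and labels $\gamma_i$ with $F_i=F^*_{\gamma_i}$.

**Assumption 2 (Number of transactions).** The number $v=\min_i v_i$ satisfies $v\ge b\log n$ for some constant $b>0$ and all large $n$.

**Assumption 3 (Similarity matrix).** The smallest expected degree is $\Omega(n)$.

Assumption 3 is automatic, since $S_{ij}\ge1/e$. We impose Assumption 1 throughout, take $n\ge2$, and state conditions on $v$ where they are needed. The labels and sample sizes are treated as fixed. The distributions and $K$ may depend on $n$.

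Let $G_k=\{i:\gamma_i=k\}$ have size $n_k\ge1$, and let $n_{\min}$ and $n_{\max}$ be the extreme sizes. A matrix is *block constant* if its rows agree within each $G_k$. The matrix $U\in\mathbb R^{n\times K}$ with $U_{ik}=n_k^{-1/2}I(i\in G_k)$ is block constant and has orthonormal columns.

Put $L^*=N(ES)$. Let $V$ hold its $K$ leading orthonormal eigenvectors, and let $\lambda=\lambda_K>0$ be its $K$-th largest eigenvalue. For a constant $\kappa\ge0$, the error rate of [1] is
$$
P_e=\frac1n\#\{i:\|c_i\Sigma-V_i\|\ge\tau\},\qquad \tau=\{2(1+\kappa)n_{\max}\}^{-1/2}.
$$
Here $\Sigma$ is the orthogonal matrix aligning $\widehat V$ with $V$, which [1] leaves implicit in this definition. We also consider $R_e$, the fraction of merchants with a wrong label under the best permutation of the labels.

Theorems 1 and 2 of [1] assert that, under Assumptions 1–3 and for large $n$,
$$
\|\widehat V\Sigma-V\|_F\le\frac{c_0\sqrt{K\log n}}{\lambda\sqrt n},\tag{I}
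$$
$$
P_e\le\frac{c_0Kn_{\max}\log n}{\lambda^2n^2}.\tag{II}
$$
The stated probability is $(1-n^{-1})[1-n^{-1}\exp\{(n-1)^{-2}\}]$, which tends to 1 and is less than $1-n^{-1}$.

Our results are expressed through
$$
\varepsilon_i=W(\hat F_i,F_i),\qquad \eta=\frac{50}{\lambda\sqrt v},\qquad \mathcal E=\Big\{\frac1n\sum_{i=1}^n e^{v\varepsilon_i^2/2}\le4\Big\}.
$$
Appendix A.1 shows that $P(\mathcal E)\ge1-1/(2n)$. On $\mathcal E$, the analysis of WSC is deterministic.

### 3.2. Theoretical analysis of WSC

We first show that both eigenvector matrices are nearly block constant.

**Lemma 1 (Structure of eigenvectors).** *Suppose that $\mathcal E$ holds and $\eta\le1/10$. There are block constant matrices $Y,Y^*$ and orthogonal matrices $O,O^*$ such that, for every $i$,*
$$
\|\widehat V_i-Y_i\|\le\frac{8(\varepsilon_i+4/\sqrt v)}{\lambda\sqrt n},\qquad \|V_i-Y_i^*\|\le\frac{\eta}{\sqrt n}.\tag{2}
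$$
*Moreover, each of $\widehat V-Y$, $Y-UO$, $V-Y^*$ and $Y^*-UO^*$ has Frobenius norm at most $\eta$.*

See Appendix B.1 for the proof. The eigenvector bound follows by the triangle inequality.

**Theorem 1 (Convergence of eigenvectors).** *On $\mathcal E$, there is an orthogonal matrix $\Sigma$ such that $\|\widehat V\Sigma-V\|_F$ and $\|C\Sigma-V\|_F$ are at most $30\sqrt K\eta$. If $\eta\le1/10$, both are at most $5\eta$.*

Appendix B.2 contains the proof. This $\Sigma$ is the one used in $P_e$ in all our upper bounds.

**Theorem 2 (Clustering error rate).** *On $\mathcal E$, the following hold.*

*(a) $P_e\le1800(1+\kappa)K\eta^2n_{\max}/n$.*

*(b) If $\eta\le1/10$, then*
$$
R_e\le4\exp\Big(-\frac{v\lambda^2n}{1800\,n_{\max}}\Big).\tag{3}
$$

*(c) If also $50(1+\kappa)\eta^2n_{\max}<n_{\min}$, then $P_e$ satisfies the same bound (3).*

Appendix B.3 contains the proof. The conclusions of [1] are recovered as follows.

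**Corollary 1 (The printed bounds).** *With probability at least $1-1/(2n)$, the following hold.*

*(a) If $v\ge500^2(1+\kappa)\lambda^{-2}(\log n+n_{\max}/n_{\min})$, then $P_e=R_e=0$. In particular, (II) holds.*

*(b) If $v=\Omega(n/\log n)$, then (I) and (II) hold, with no restriction on $K$, $\lambda$ or the cluster sizes.*

*(c) Under Assumption 2, if $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$, then for large $n$*
$$
\max(P_e,R_e)\le4n^{-b\lambda_0^2/1800}.
$$
*In particular, (II) holds whenever $b\ge1800/\lambda_0^2$.*

The corollary is proved in Appendix B.4. We note two consequences. First, part (c) confirms the consistency of WSC under the unchanged assumptions of [1], in the regime of $\lambda$ bounded away from zero considered there. Second, Section 3.1 of [1] at one point writes $v_{\min}=\Omega(n)$ in place of Assumption 2. Under that reading, part (b) proves both theorems exactly as printed.

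### 3.3. Counterexample and sharpness

**Example 1 (Two Bernoulli distributions).** Fix $0<\delta\le1/2$. Let $n$ be even, $K=2$ and $n_1=n_2=n/2$. A transaction equals 1 with probability $(1-\delta)/2$ in $G_1$ and $(1+\delta)/2$ in $G_2$, and equals 0 otherwise. Every merchant has $v$ transactions, where $v$ is even and tends to infinity with $n$.

**Theorem 3 (Lower bounds).** *In Example 1, $\lambda\to\tanh(\delta/2)$. With probability tending to 1, the following hold for all orthogonal $\Sigma$ and all $\kappa\ge0$.*

*(a) If $ne^{-\delta^2v}/(v+1)\to\infty$, then $\min(P_e,R_e)\ge e^{-\delta^2v}/\{4(v+1)\}$.*

*(b) $\|\widehat V\Sigma-V\|_F\ge1/(4000\sqrt v)$.*

The proof is in Appendix B.5. Three conclusions follow.

First, take $\delta=1/2$ and $v=2\lceil\log n\rceil$. Assumptions 1–3 hold, yet $P_e=\Omega\{1/(\sqrt n\log n)\}$. The right side of (II) is $O(\log n/n)$, so (II) is false.

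Second, if $v\sim b\log n$ and $b\delta^2<1$, then $P_e\ge n^{-b\delta^2-o(1)}$. Thus no universal value of $b$ repairs (II). Since $\delta^2\le5\tanh^2(\delta/2)$, both the exponent and the threshold in Corollary 1(c) are optimal up to numerical factors.

Third, (I) fails in this example whenever $v=o(n/\log n)$. The sample size in Corollary 1(b) is therefore necessary for (I).

The argument in Appendix B.2 of [1] breaks in two places. Its Step 1.1 replaces $\exp\{-\log(n^3)/(n-1)^2\}$, which tends to 1, by $n^{-3}\exp\{(n-1)^{-2}\}$. Its Step 1.2 applies an inequality for independent summands to the degree $\sum_jS_{ij}$, whose terms share the random function $\hat F_i$.

### 3.4. Theoretical analysis of SubWSC

Condition on $J$. Let $\omega_K>0$ be the $K$-th singular value of $L^*_{\cdot J}$. In this subsection, $\widehat V$ and $V$ hold the $K$ leading left singular vectors of $L_{\cdot J}$ and $L^*_{\cdot J}$.

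**Theorem 4 (Clustering error rate of SubWSC).** *If $n_s\ge\log n$, then with probability at least $1-n^{-1}$ the conclusions of Theorems 1–2 and Corollary 1(a)–(b) hold for SubWSC, with $\lambda=\omega_K\sqrt{n/n_s}$.*

See Appendix C for the proof. For $K\ge2$, the subsample size required in [1] exceeds $\log n$. Since $\lambda\ge\omega_K$, the bound in Theorem 4 of [1] follows under the hypothesis of Corollary 1(a) or (b). Some correction is again necessary, because Example 1 with $n_s=n$ contradicts that theorem as printed.

## 4. Concluding remarks

The position of a merchant in the spectral embedding is only as accurate as that merchant's ECDF. Adding merchants does not remove this error, which is why the printed bounds fail. The same fact gives a short proof of the corrected bounds, since it reduces the analysis to counting inaccurate ECDFs.

The numerical constants are large and have not been optimized. The condition on $n_{\max}/n_{\min}$ is used only to pass from label errors to $P_e$, and we do not know whether it is necessary. Like the theorems of [1], our results concern the full similarity matrix and the global $K$-means optimum.

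## Appendix A: Auxiliary results

### A.1. Accuracy of the ECDFs

For nonnegative numbers $a_1,\dots,a_n$, write $\bar a=(n^{-1}\sum_ia_i^2)^{1/2}$.

**Lemma A.1.** *We have $E\varepsilon_i\le1/(2\sqrt v)$, $Ee^{v\varepsilon_i^2}\le3$ and $P(\mathcal E)\ge1-1/(2n)$. On $\mathcal E$, for all $t>0$,*
$$
\bar\varepsilon\le2/\sqrt v,\qquad n^{-1}\#\{i:\varepsilon_i\ge t\}\le4e^{-vt^2/2}.\tag{A.1}
$$

*Proof.* Put $h(x)=\hat F_i(x)-F_i(x)$, an average of $v_i\ge v$ independent centered indicators. Its variance is at most $1/(4v)$, which gives the first claim.

Hoeffding's inequality [12] states that $P(|h(x)|>t)\le2e^{-2v_it^2}$. Hence $Ee^{vh(x)^2}\le1+\int_1^\infty2u^{-2}du=3$. By Jensen's inequality, $e^{v\varepsilon_i^2}\le\int_0^1e^{vh(x)^2}dx$, which gives the second claim.

The independent variables $e^{v\varepsilon_i^2/2}$ therefore have means in $[1,2]$ and variances at most 2. Chebyshev's inequality gives $P(\mathcal E^c)\le1/(2n)$.

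On $\mathcal E$, Jensen's inequality gives $v\bar\varepsilon^2/2\le\log4<2$, and Markov's inequality gives the count in (A.1). ∎

### A.2. Stability of the normalization

**Lemma A.2.** *Let $A,B$ be symmetric $n\times n$ matrices with entries in $[1/e,1]$. If $|A_{ij}-B_{ij}|\le a_i+a_j$ for all $i,j$, then*
$$
n\,|N(A)_{ij}-N(B)_{ij}|\le6.5(a_i+a_j)+7.5\,\bar a.\tag{A.2}
$$
*Consequently, $\|N(A)_i-N(B)_i\|\le7(a_i+2\bar a)/\sqrt n$.*

*Proof.* We have $nN(A)_{ij}=s/\sqrt{xy}$, where $s=A_{ij}$ and $x,y$ are the averages of rows $i,j$. On $[1/e,1]^3$, the three partial derivatives of this function are bounded in absolute value by $e$, $e^2/2$ and $e^2/2$. Replacing $A$ by $B$ changes the arguments by at most $a_i+a_j$, $a_i+\bar a$ and $a_j+\bar a$. Since $e+e^2/2<6.5$ and $e^2<7.5$, (A.2) follows. Taking the root mean square over $j$ gives the row bound. ∎

### A.3. Conventions for the diagonal

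We use full row sums as degrees, as in the algorithm listings of [1]. Elsewhere, [1] omits the diagonal from the degrees. Omitting it from the degrees, from $S$, or from both changes $L$ and $L^*$ by $O(1/n)$ in operator norm, and hence in each row. This is absorbed in (B.1) below. The upper bounds for WSC therefore persist, with $\min(v,n)$ in place of $v$ and different numerical constants.

The counterexample also persists. In Appendix B.5, the matrix $V$ and the limit of $\lambda$ are unchanged. In Step 2, the vector $\mathbf e_i-\mathbf e_j$ remains an eigenvector, now with eigenvalue $O(1/n)$. In Step 3, $\|Lw-w\|=O(1/n)$, while all eigenvalues of $L$ after the second are $o(1)$ on $\mathcal E$. Thus $w$ is within $O(1/n)$ of the column space of $\widehat V$, which is negligible when $v\le n$.

Finally, [1] also describes $L^*$ as having unit diagonal. This adds the identity to the version with zero diagonal. It leaves $V$ unchanged and increases $\lambda$, so (I) and (II) remain false under that reading.

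## Appendix B: Theoretical results of WSC

We use Weyl's inequality [13]: the $K$-th largest eigenvalues of two symmetric matrices differ by at most the operator norm of their difference. The same holds for singular values of rectangular matrices.

### B.1. Proof of Lemma 1

**Step 1.** Let $S^0_{ij}=\exp\{-W(F_i,F_j)\}$ and $L^0=N(S^0)$. The matrix $L^0$ is block constant. The triangle inequality for $W$ gives $|S_{ij}-S^0_{ij}|\le\varepsilon_i+\varepsilon_j$, and hence $|ES_{ij}-S^0_{ij}|\le1/\sqrt v$. Apply Lemma A.2 with $a_i=\varepsilon_i$, and then with $a_i=1/(2\sqrt v)$. By (A.1),
$$
\|L_i-L_i^0\|\le\frac{7(\varepsilon_i+4/\sqrt v)}{\sqrt n},\qquad \|L_i^*-L_i^0\|\le\frac{10.5}{\sqrt{nv}}.\tag{B.1}
$$
Thus $\|L-L^0\|_F\le42/\sqrt v$ and $\|L^*-L^0\|_F\le10.5/\sqrt v$. By Weyl's inequality, the $K$-th largest eigenvalue of $L$ is at least $\lambda(1-1.05\eta)\ge7\lambda/8$.

**Step 2.** Let $\widehat\Lambda$ and $\Lambda$ be the diagonal matrices of the $K$ leading eigenvalues of $L$ and $L^*$. Define the block constant matrices $Y=L^0\widehat V\widehat\Lambda^{-1}$ and $Y^*=L^0V\Lambda^{-1}$. Then
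$$
\widehat V-Y=(L-L^0)\widehat V\widehat\Lambda^{-1},\qquad V-Y^*=(L^*-L^0)V\Lambda^{-1}.
$$
We have $\|\widehat V\widehat\Lambda^{-1}\|\le8/(7\lambda)$ and $\|V\Lambda^{-1}\|=1/\lambda$. Step 1 now gives (2), together with $\|\widehat V-Y\|_F\le48/(\lambda\sqrt v)\le\eta$ and $\|V-Y^*\|_F\le\eta$.

**Step 3.** Write $Y=UM$ with $M\in\mathbb R^{K\times K}$. Take a singular value decomposition $M=\sum_{r=1}^K\sigma_r\xi_r\zeta_r^\top$, and put $O=\sum_r\xi_r\zeta_r^\top$. Since $\|Y\zeta_r\|=\sigma_r$ and $\|\widehat V\zeta_r\|=1$,
$$
\|Y-UO\|_F^2=\sum_r(\sigma_r-1)^2\le\sum_r\|(Y-\widehat V)\zeta_r\|^2=\|Y-\widehat V\|_F^2\le\eta^2.
$$
The same argument applied to $Y^*$ and $V$ gives $O^*$. ∎

### B.2. Proof of Theorem 1

If $\eta\le1/10$, take $\Sigma=O^\top O^*$. Lemma 1 gives
$$
\|Y\Sigma-V\|_F\le\|Y-UO\|_F+\|UO^*-Y^*\|_F+\|Y^*-V\|_F\le3\eta.
$$
Also $\|\widehat V-Y\|_F\le\eta$, so (1) yields
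$$
\|C-Y\|_F\le2\eta.\tag{B.2}
$$
Both norms in the theorem are therefore at most $5\eta$.

If $\eta>1/10$, take $\Sigma$ to be the identity. We have $\|\widehat V\|_F=\|V\|_F=\sqrt K$, and (1) applied to the zero matrix gives $\|C-\widehat V\|_F\le\sqrt K$. Both norms are then at most $3\sqrt K\le30\sqrt K\eta$. ∎

### B.3. Proof of Theorem 2

Part (a) follows from $nP_e\tau^2\le\|C\Sigma-V\|_F^2\le900K\eta^2$. For the other parts, let $\eta\le1/10$.

**Step 1.** We match the centers to the true clusters. Let $y_k$ and $u_k$ be the common rows of $Y$ and $UO$ on $G_k$. By Lemma 1, and by averaging (B.2) over $G_k$, there is a center $z_k$ with
$$
\|y_k-u_k\|\le\eta/\sqrt{n_k},\qquad \|z_k-y_k\|\le2\eta/\sqrt{n_k}.\tag{B.3}
$$
The vectors $u_k$ are orthogonal and have lengths $n_k^{-1/2}$. For $k\ne l$, the distance $\Delta_{kl}=\|u_k-u_l\|=(n_k^{-1}+n_l^{-1})^{1/2}$ satisfies
$$
3\eta\,(n_k^{-1/2}+n_l^{-1/2})\le3\sqrt2\,\eta\,\Delta_{kl}\le\Delta_{kl}/2.\tag{B.4}
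$$
Hence $z_1,\dots,z_K$ are distinct, and so they are all the centers.

**Step 2.** Suppose that $i\in G_k$ is assigned to $z_l$ with $l\ne k$. Put $r=\|\widehat V_i-y_k\|$. Then
$$
\|\widehat V_i-z_l\|\le\|\widehat V_i-z_k\|\le r+2\eta/\sqrt{n_k}.
$$
Apply the triangle inequality along $u_k,y_k,\widehat V_i,z_l,u_l$. By (B.3) and (B.4), $\Delta_{kl}\le2r+\Delta_{kl}/2$. Therefore $r\ge\Delta_{kl}/4\ge(8n_{\max})^{-1/2}$.

Compare this with (2). Since $8\sqrt8<23$ and $4/\sqrt v\le\lambda/125$,
$$
\varepsilon_i\ge\frac{\lambda}{23}\sqrt{\frac n{n_{\max}}}-\frac\lambda{125}\ge\frac\lambda{30}\sqrt{\frac n{n_{\max}}}.
$$
By (A.1), the fraction of such merchants is at most the right side of (3). This proves (b).

**Step 3.** Suppose that $i\in G_k$ is assigned to $z_k$. The vector $u_k\Sigma$ is the common row of $UO^*$ on $G_k$. Lemma 1 and (B.3) give
$$
\|c_i\Sigma-V_i\|\le\|z_k-u_k\|+\|u_k\Sigma-Y_i^*\|+\|Y_i^*-V_i\|\le\frac{3\eta}{\sqrt{n_k}}+\frac{\eta}{\sqrt{n_k}}+\frac\eta{\sqrt n}\le\frac{5\eta}{\sqrt{n_{\min}}}.
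$$
Under the hypothesis of (c), this is less than $\tau$. Only the merchants counted in Step 2 can then contribute to $P_e$. ∎

### B.4. Proof of Corollary 1

(a) The hypothesis gives $\eta^2\le n_{\min}/\{100(1+\kappa)n_{\max}\}$, so Theorem 2(b)–(c) apply. The right side of (3) is at most $4n^{-100}<1/n$. Both error rates are multiples of $1/n$, so they vanish.

(b) Substitute $\eta^2=O\{\log n/(\lambda^2n)\}$ in Theorem 1 and Theorem 2(a).

(c) Here $\eta\to0$. Write $L^0=UHU^\top$ with $H$ symmetric of order $K$. The entries of $L^0$ are at most $e/n$, so $H_{kk}\le en_k/n$. By (B.1) and Weyl's inequality, the $K$-th largest eigenvalue of $L^0$ is at least $\lambda_0/2$ for large $n$. Being positive, it is the smallest eigenvalue of $H$, and so it is at most $\min_kH_{kk}$.

Thus $n_{\min}\ge\lambda_0n/(2e)$, and Theorem 2(b)–(c) apply for large $n$. This gives the displayed bound. If $b\lambda_0^2\ge1800$, then $P_e\le4/n$, which implies (II) because $Kn_{\max}\ge n$ and $\lambda\le1$. ∎

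### B.5. Proof of Theorem 3

Let $p_i$ be the fraction of ones among the transactions of merchant $i$. Then $S_{ij}=e^{-|p_i-p_j|}$.

**Step 1.** We compute $V$. By symmetry, the off-diagonal entries of $ES$ take one value $\alpha$ within clusters and one value $\beta$ between clusters. Here $\alpha\to1$ and $\beta\to e^{-\delta}$. Every row sum equals $d=1+(n/2-1)\alpha+n\beta/2$. The eigenvalues of $L^*$ are
$$
1,\qquad (d-n\beta)/d\to\tanh(\delta/2),\qquad (1-\alpha)/d\to0,
$$
the last with multiplicity $n-2$.

For large $n$, and up to the signs of the columns, the rows of $V$ are $(1,1)/\sqrt n$ on $G_1$ and $(1,-1)/\sqrt n$ on $G_2$. They are at distance $2/\sqrt n\ge2\tau$. Also $\eta\to0$, so on $\mathcal E$ the two leading eigenvalues of $L$ are positive, by Step 1 of Appendix B.1.

**Step 2.** We prove (a). In either cluster, the probability that $p_i=1/2$ is
$$
q=\binom v{v/2}2^{-v}(1-\delta^2)^{v/2}\ge\frac{e^{-\delta^2v}}{v+1}.
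$$
Since $nq\to\infty$, Chebyshev's inequality shows that, with probability tending to 1, each cluster contains at least $nq/4$ such merchants.

If $p_i=p_j$, the difference $\mathbf e_i-\mathbf e_j$ of coordinate vectors lies in the kernel of $L$. It is then orthogonal to the columns of $\widehat V$, so $\widehat V_i=\widehat V_j$. All merchants with $p_i=1/2$ therefore receive the same label and the same center $z$.

This label is wrong for one of the two clusters. Likewise, $z\Sigma$ cannot be at distance less than $\tau$ from both rows of $V$. Hence $\min(P_e,R_e)\ge q/4$.

**Step 3.** We prove (b). Put
$$
g(p)=\frac1n\sum_je^{-|p-p_j|},\qquad w_i=\Big\{g(p_i)\Big/\sum_jg(p_j)\Big\}^{1/2}.
$$
The positive unit vector $w$ satisfies $Lw=w$. Since $L$ has positive entries, the Perron theorem shows that $w$ is the first column of $\widehat V$, up to sign. Write $w=\widehat V\Sigma x$ with $\|x\|=1$. Then $\|\widehat V\Sigma-V\|_F\ge\|w-Vx\|$, and $Vx$ is constant on $G_1$.

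Let $\mu=(1-\delta)/2$ and $s=\{\mu(1-\mu)/v\}^{1/2}\ge0.43/\sqrt v$. Consider
$$
I_1=\{i\in G_1:p_i\le\mu-3s\},\qquad I_2=\{i\in G_1:\mu-2s\le p_i\le\mu-s\}.
$$
Let $\Phi$ be the standard normal distribution function. By the central limit theorem and Chebyshev's inequality, $|I_1|/n\to\Phi(-3)/2$ and $|I_2|/n\to\{\Phi(-1)-\Phi(-2)\}/2$ in probability. Similarly, the fraction of all merchants with $p_j\le\mu-s$ tends to $\Phi(-1)/2$. With probability tending to 1, both sets thus have at least $n/2000$ elements, and the last fraction is at most $1/5$.

On this event, $g'(p)\ge4/(5e)-1/5>1/11$ for almost every $p<\mu-s$. Since $g\le1$, it follows that
$$
w_j-w_i\ge\frac{s}{22\sqrt n}\qquad(i\in I_1,\ j\in I_2).
$$
Choose at least $n/2000$ disjoint pairs of this kind. Each contributes at least $s^2/(968n)$ to $\|w-Vx\|^2$. Therefore $\|w-Vx\|\ge s/1400\ge1/(4000\sqrt v)$. ∎

## Appendix C: Theoretical results of SubWSC

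### C.1. Proof of Theorem 4

**Step 1.** By Lemma A.1, independence and Markov's inequality,
$$
P\Big(\frac1{n_s}\sum_{j\in J}\varepsilon_j^2>\frac4v\Big)\le(3e^{-4})^{n_s}\le n^{-2}.
$$
Hence, with probability at least $1-n^{-1}$, the event $\mathcal E$ holds and the root mean square of the $\varepsilon_j$ over $J$ is at most $2/\sqrt v$.

**Step 2.** Replace each of $L$, $L^*$ and $L^0$ by its columns in $J$, multiplied by $\sqrt{n/n_s}$. Taking the root mean square of (A.2) over $j\in J$ shows that (B.1) holds for the new matrices. The new $L^*$ has $K$-th singular value $\lambda$. If $\eta\le1/10$, Weyl's inequality shows that the new $L$ has $K$-th singular value at least $7\lambda/8$.

The singular vector equations give $\widehat V=LT$ and $V=L^*T^*$. Here the columns of $T$ and $T^*$ are the leading right singular vectors divided by their singular values, so $\|T\|\le8/(7\lambda)$ and $\|T^*\|=1/\lambda$. With $Y=L^0T$ and $Y^*=L^0T^*$, Steps 2–3 of Appendix B.1 give Lemma 1.

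The proofs of Theorems 1–2 and Corollary 1(a)–(b) use only that lemma, orthonormality, (1) and (A.1). They therefore apply unchanged. ∎

## References

[1] Y. Zhu, D. Huang, B. Zhang. A Wasserstein distance-based spectral clustering method for transaction data analysis. arXiv:2203.02709, 2022.

[2] T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen, P. K. Varshney. K-medoids clustering of data sequences with composite distributions. arXiv:1807.11620, 2018.

[3] Sequential spectral clustering of data sequences. arXiv:2509.09144, 2025.

[4] Z. Wang, D. Qiao, J. Fan. Spectral clustering for discrete distributions. arXiv:2401.13913, 2024.

[5] M. Sabanayagam, L. C. Vankadara, D. Ghoshdastidar. Graphon based clustering and testing of networks: algorithms and theory. arXiv:2110.02722, 2021.

[6] A. Y. Zhang, H. H. Zhou. Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855, 2022.

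[7] Z. Lin, G. Pan, Z. Zhang, Y. Zhou. Multi-kernel spectral clustering: entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704, 2026.

[8] U. von Luxburg, M. Belkin, O. Bousquet. Consistency of spectral clustering. *Annals of Statistics* 36 (2008), 555–586.

[9] R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! COLT 2015; arXiv:1411.2021.

[10] K. Rohe, S. Chatterjee, B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics* 39 (2011), 1878–1915.

[11] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43 (2015), 215–237.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[13] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
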